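\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of sharp interlacing bounds from matched moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to estimate the spectrum of a large kernel matrix is to compare it with a small matrix that has the same spectral moments. Lepilov's framework for doing so rests on an interlacing theorem: if a set of $k$ numbers shares its first $k$ moments with a larger set, then it locates the $k$ quantiles of that set to within one index. We show that this statement is false for every $k\geq3$, and we give a short proof of its correct form. Matching $2(k-h)$ moments locates the quantiles to within $h$ indices, and matching one moment fewer does not. The original conclusion therefore needs $2k-2$ moments, while the original hypothesis gives $h=\lceil k/2\rceil$. The proof sums one inequality for an explicit polynomial. It uses no orthogonal polynomials, quadrature or interpolation. We also give short proofs for the trace-matching part of the framework.
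\end{abstract}

\section{Introduction}

\subsection*{Background}
A kernel matrix on $n$ data points is often too large to form, yet one would like to know how its eigenvalues decay. Lepilov \cite{lepilov} proposes to read this information from a $k\times k$ matrix with approximately the same spectral moments. The passage from moments to eigenvalues is a question about two lists of real numbers,
\[
s_1\leq\cdots\leq s_n\qquad\text{and}\qquad t_1\leq\cdots\leq t_k,\qquad n=Nk.
\]
We say that the lists \emph{match to order $d$} if
\begin{equation}\label{eq:match}
\frac1n\sum_{j=1}^ns_j^r=\frac1k\sum_{l=1}^kt_l^r\qquad(1\leq r\leq d).
\end{equation}
The interlacing theorem \cite[Proposition~1]{lepilov} asserts that lists of distinct nonnegative numbers that match to order $k$ satisfy
\begin{equation}\label{eq:claim}
t_{\lceil j/N\rceil-1}\leq s_j\leq t_{\lceil j/N\rceil+1}\qquad(1\leq j\leq n),
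\end{equation}
with $t_0=0$ and $t_{k+1}=\infty$. The argument given there builds orthogonal polynomials from Hankel determinants, computes their roots and Christoffel numbers, and then quotes the Chebyshev--Markov--Stieltjes inequalities \cite[Section~3.41]{szego}.

That argument equates the moments of the two lists up to order at least $2k-1$, although only $k$ of them are assumed equal. The gap cannot be filled. The lists
\begin{equation}\label{eq:counter}
(s_j)=(1,8,11,12,13,27),\qquad(t_l)=(6,7,23)
\end{equation}
both have first three moments $12$, $614/3$ and $4242$. For $j=2$, however, \eqref{eq:claim} would give $8\leq7$.

When enough moments match, \eqref{eq:claim} is a case of the classical inequalities, and the simplest proofs we know are the following two. The proof of Markov and Stieltjes solves a Hermite interpolation problem with $2k-1$ conditions. It then locates all critical points of the interpolant by Rolle's theorem, and follows its rises and falls to show that it majorizes a step function; see \cite[Section~2]{feldheim} for a concise account. The other proof first shows that the difference of two distribution functions with equal moments must change sign many times \cite{karlin}, and then examines where a step function allows these changes to occur. Chen, Trogdon and Ubaru take this route with $2k-1$ moments \cite[Theorem~6 and Corollary~1]{chen}, and they trace the idea to Stieltjes. This second proof is the closest to ours.

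\subsection*{Our contribution}
Since the theorem as printed is false, we prove a sharp replacement: matching to order $2(k-h)$ gives \eqref{eq:claim} with the index shift $1$ replaced by $h$. This contains both natural corrections.
\begin{itemize}
\item The full conclusion \eqref{eq:claim} holds if the lists match to order $2k-2$. This is less than the argument of \cite{lepilov} uses, and order $2k-3$ is not enough.
\item The printed hypothesis gives the shift $\lceil k/2\rceil$, and in general no smaller one. In particular, the printed theorem is true exactly when $k\leq2$.
\end{itemize}
We need neither distinctness nor nonnegativity.

From the sign-change proof we borrow the idea of testing the moments against a polynomial whose derivative has prescribed signs. We also use the standard pairing of two lists by rank. The simplification is that the set on which the polynomial should increase can be written down as a union of $k$ intervals, and a failure of interlacing makes some of these intervals overlap. This one observation replaces the analysis of crossings or critical points. We have not seen the argument in this form elsewhere, but we claim no novelty for the inequality with $h=1$.

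Section~\ref{sec:theory} proves the interlacing bound and its sharpness, and then treats the two remaining propositions of \cite{lepilov}. Section~\ref{sec:examples} works through exact examples, and Section~\ref{sec:future} describes what remains open.

Throughout, $k$ and $N$ are positive integers and $n=Nk$. From now on we put $t_l=-\infty$ for $l<1$ and $t_l=\infty$ for $l>k$. If the $s_j$ are nonnegative, a lower bound of $-\infty$ may of course be replaced by $0$. The eigenvalues of a real symmetric matrix $A$ are written $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$.

\section{Theoretical results}\label{sec:theory}

\subsection{Interlacing of lists of real numbers}
We pair each $s_j$ with $t_{\lceil j/N\rceil}$, so that every $t_l$ is used $N$ times. Then \eqref{eq:match} says precisely that
\begin{equation}\label{eq:paired}
\sum_{j=1}^n\bigl(f(s_j)-f(t_{\lceil j/N\rceil})\bigr)=0
\end{equation}
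for every polynomial $f$ of degree at most $d$. If interlacing fails, we will find such an $f$ for which no term is negative and some term is positive.

\begin{proposition}\label{prop:main}
Let $1\leq h\leq k$, and suppose that the real lists $s_1\leq\cdots\leq s_n$ and $t_1\leq\cdots\leq t_k$ match to order $2(k-h)$. Then
\[
t_{\lceil j/N\rceil-h}\leq s_j\leq t_{\lceil j/N\rceil+h}\qquad(1\leq j\leq n).
\]
\end{proposition}

\begin{proof}
Negating and reversing both lists exchanges the two bounds, so it suffices to prove the upper one. If it fails, then $s_{iN}>t_{i+h}$ for some $i\leq k-h$. Consider the possibly empty intervals
\[
I_l=[t_l,s_{lN})\quad(1\leq l<k),\qquad I_k=[t_k,\infty).
\]
The $h+1$ intervals $I_i,\ldots,I_{i+h}$ all contain $t_{i+h}$, so $U=I_1\cup\cdots\cup I_k$ has $m\leq k-h$ connected components. Let $a_1<\cdots<a_{2m-1}$ be their finite endpoints, and take a polynomial $f$ with
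\[
f'(x)=(x-a_1)\cdots(x-a_{2m-1}).
\]
Then $\deg f\leq2(k-h)$, and we have $f'\geq0$ on $U$ and $f'\leq0$ off $U$.

Fix $j$ and put $l=\lceil j/N\rceil$. If $s_j>t_l$, then $[t_l,s_j)\subseteq I_l\subseteq U$. If $s_j<t_l$, then $[s_j,t_l)$ is disjoint from $U$, because $I_1,\ldots,I_{l-1}$ lie in $(-\infty,s_j)$ and $I_l,\ldots,I_k$ lie in $[t_l,\infty)$. In both cases $f(s_j)>f(t_l)$. Thus every term of \eqref{eq:paired} is nonnegative and the term $j=iN$ is positive, a contradiction.
\end{proof}

The brevity does not depend on having equal weights. Suppose that a probability measure $\mu$ has the same first $2(k-h)$ moments as the probability measure with positive masses $w_l$ at the points $t_l$. Let $Q$ be the left-continuous quantile function of $\mu$, and put $W_l=w_1+\cdots+w_l$. In the proof, replace $s_{lN}$ by $Q(W_l)$, replace $s_j$ by $Q(u)$ with $W_{l-1}<u<W_l$, and integrate over $u$ instead of summing. If $Q(W_i)>t_{i+h}$, then left continuity makes the integrand positive on an interval ending at $W_i$. Hence $\mu((-\infty,t_{i+h}])\geq W_i$ for $i\leq k-h$. For $h=1$, this and its mirror image are the Chebyshev--Markov--Stieltjes inequalities in non-strict form.

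For matrices, we obtain the following replacement for \cite[Corollary~1]{lepilov}.

\begin{corollary}\label{cor:matrix}
Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{k\times k}$ be symmetric, and let $0\leq d\leq2k-1$. Suppose that $\tr(A^r)/n=\tr(B^r)/k$ for $1\leq r\leq d$. Then, with $h=k-\lfloor d/2\rfloor$,
\[
\sigma_{\lceil j/N\rceil-h}(B)\geq\sigma_j(A)\geq\sigma_{\lceil j/N\rceil+h}(B)\qquad(1\leq j\leq n),
\]
where a bound is omitted if its index lies outside $\{1,\ldots,k\}$.
\end{corollary}

\begin{proof}
The lists $s_j=-\sigma_j(A)$ and $t_l=-\sigma_l(B)$ match to order $d\geq2(k-h)$, so Proposition~\ref{prop:main} applies.
\end{proof}

Next we show that no moment can be dropped from Proposition~\ref{prop:main}, even for distinct positive numbers. The construction perturbs the low-order coefficients of the square of a polynomial.

\begin{proposition}\label{prop:sharp}
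Let $1\leq h<k$ and $n=2k$. There are strictly increasing lists of positive numbers that match to order $2(k-h)-1$ and satisfy $s_2>t_{1+h}$.
\end{proposition}

\begin{proof}
Let $R$ be the monic polynomial with roots $1,2,\ldots,2h+1$ and $-(1+2+\cdots+(2h+1))$. The roots sum to zero, so
\[
R(y)=y^{2h+2}-\rho(y),\qquad\deg\rho=2h,
\]
and the leading coefficient $c$ of $\rho$ is half the sum of the squares of the roots. In particular, $c>0$. For small $\eta>0$, define
\[
q(x)=\prod_{a=0}^{h}(x-a\eta^2)\prod_{b=1}^{k-h-1}\Bigl(1-\frac xb\Bigr),
\qquad
P(x)=q(x)^2-\eta^{2h+2}\rho(x/\eta).
\]
Let the $t_l$ be the $k$ roots of $q$, so that $t_{1+h}=h\eta^2$.

As $\eta\to0$, we have $\eta^{-2h-2}P(\eta y)\to R(y)$ for each $y$. The roots of $R$ are simple and are integers. So for small $\eta$ and each root $y$ of $R$, the polynomial $P$ has a root strictly between $\eta(y-\frac12)$ and $\eta(y+\frac12)$. For each $b=1,\ldots,k-h-1$, we also have $\eta^{-2}P(b)\to-cb^{2h}<0$, while $P(b\pm\frac13)$ have positive limits. This gives two more roots within $\frac13$ of each $b$.

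We have found $(2h+2)+2(k-h-1)=2k$ distinct real roots, which are all the roots of $P$. Let these be the $s_j$. Exactly one is negative and the others exceed $\eta/2$, so $s_2>\eta/2>t_{1+h}$ for small $\eta$.

The polynomials $P$ and $q^2$ have the same coefficients in degrees $2h+1,\ldots,2k$. By Newton's identities, their roots, counted with multiplicity, have the same power sums up to order $2k-2h-1$. Hence the lists match to that order. Finally, adding a large constant to both lists makes them positive, and it preserves matching by \eqref{eq:paired}.
\end{proof}

For $k\geq3$, take $h=\lceil k/2\rceil-1\geq1$. The resulting lists match to order $2\lfloor k/2\rfloor+1\geq k$. Thus \eqref{eq:claim} can fail under the printed hypothesis for every $k\geq3$, and the shift $\lceil k/2\rceil$ given by Proposition~\ref{prop:main} is optimal.

\subsection{Expected traces}
The other half of \cite{lepilov} constructs the small matrix by sampling $k$ points from a cube of random volume $1/z$, where
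\begin{equation}\label{eq:z}
\mathbb{E}(z^{l-1})=\frac kn\,\frac{\binom nl}{\binom kl}\qquad(1\leq l\leq k).
\end{equation}
This part is independent of the interlacing theorem, and it too can be proved briefly.

Let $\kappa$ be a continuous positive semidefinite kernel on $\mathbb{R}^D$, and let $C_v=[0,v^{1/D}]^D$ be the cube of volume $v$. For $1\leq l\leq r$, put
\[
J_{r,l}(v)=\sum_\pi\int_{C_v^l}\prod_{i=1}^r\kappa(\mathbf{x}_{\pi(i-1)},\mathbf{x}_{\pi(i)})\,d\mathbf{x}_1\cdots d\mathbf{x}_l.
\]
The sum is over closed walks of length $r$ with vertex set $\{1,\ldots,l\}$, that is, over surjections $\pi:\{0,\ldots,r\}\to\{1,\ldots,l\}$ with $\pi(0)=\pi(r)$. The decay assumption on $\kappa$ is that, almost surely,
\begin{equation}\label{eq:decay}
|zJ_{r,l}(1/z)-J_{r,l}(1)|\leq\epsilon J_{r,l}(1)\qquad(1\leq l\leq r\leq k).
\end{equation}

This is the estimate used in the proof of \cite[Proposition~2]{lepilov}, summed over walks. The statement printed there assumes only an additive estimate for volumes in some interval $[t,1]$, which need not contain $1/z$. That is insufficient. The kernel $\kappa\equiv1$ satisfies it for any $\epsilon>0$ when $t$ is close to $1$, but its matrices of sizes $n$ and $k$ have normalized second moments $n$ and $k$. With \eqref{eq:decay} as the hypothesis, the walk expansion of \cite{lepilov} reduces to a termwise comparison.

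\begin{proposition}\label{prop:traces}
Let the random variable $z>0$ satisfy \eqref{eq:z} and \eqref{eq:decay}. Let $A$ be the kernel matrix of $n$ independent uniform points of $C_1$. Given $z$, let $B$ be the kernel matrix of $k$ independent uniform points of $C_{1/z}$. Then
\[
\left|\frac{\mathbb{E}\tr(B^r)}k-\frac{\mathbb{E}\tr(A^r)}n\right|\leq\epsilon\,\frac{\mathbb{E}\tr(A^r)}n\qquad(1\leq r\leq k).
\]
\end{proposition}

\begin{proof}
Let $K$ be the kernel matrix of $p$ independent uniform points of $C_v$. Expanding $\tr(K^r)$ over closed walks and grouping them by vertex set gives
\[
\mathbb{E}\tr(K^r)=\sum_{l=1}^r\binom pl v^{-l}J_{r,l}(v).
\]
Apply this with $(p,v)=(k,1/z)$ and with $(p,v)=(n,1)$, using \eqref{eq:z} in the second case. We get
\begin{align*}
\frac{\mathbb{E}\tr(B^r)}k&=\frac1k\sum_{l=1}^r\binom kl\,\mathbb{E}\bigl(z^{l-1}\cdot zJ_{r,l}(1/z)\bigr),\\
\frac{\mathbb{E}\tr(A^r)}n&=\frac1k\sum_{l=1}^r\binom kl\,\mathbb{E}\bigl(z^{l-1}\cdot J_{r,l}(1)\bigr).
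\end{align*}
Subtract and apply \eqref{eq:decay}.
\end{proof}

It remains to solve \eqref{eq:z}. In \cite[Proposition~3]{lepilov}, a beta integral shows that two Hankel matrices are positive definite, and existence then follows from the theory of the truncated Stieltjes moment problem. The same integral gives a solution directly, for either parity of $k$.

\begin{proposition}\label{prop:beta}
Let $k<n$, and let $V$ have the beta distribution with parameters $k$ and $n-k$. Then $z=1/V$ satisfies \eqref{eq:z}.
\end{proposition}

\begin{proof}
For $1\leq l\leq k$,
\[
\mathbb{E}(z^{l-1})
=\frac{\int_0^1v^{k-l}(1-v)^{n-k-1}\,dv}{\int_0^1v^{k-1}(1-v)^{n-k-1}\,dv}
=\frac{(k-l)!\,(n-1)!}{(n-l)!\,(k-1)!}
=\frac kn\,\frac{\binom nl}{\binom kl}.\qedhere
\]
\end{proof}

For $k=n$ one takes $z=1$. Like the existence result in \cite{lepilov}, this concerns only \eqref{eq:z}. To verify \eqref{eq:decay} for a given kernel one would want $z$ to be bounded, which $1/V$ is not. Tchakaloff's theorem \cite{bayer} states that a probability measure concentrated on a Borel set, with finite moments up to a given order, shares those moments with a finitely supported probability measure on that set. Applied to the law of $1/V$, it gives a solution of \eqref{eq:z} that takes finitely many values, all greater than $1$.

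\section{Numerical examples}\label{sec:examples}
All of the following computations are exact and can be checked by hand.

\begin{example}
For the lists \eqref{eq:counter}, we have $n=6$, $k=3$, and the following power sums.
\[
\begin{array}{c|rrrr}
r&1&2&3&4\\\hline
\sum_js_j^r&72&1228&25452&599476\\
2\sum_lt_l^r&72&1228&25452&567076
\end{array}
\]
The lists match to order $3$, and $s_2>t_2$. The failure does not depend on the direction of indexing. Diagonal matrices $A$ and $B$ with these entries satisfy the hypotheses of \cite[Corollary~1]{lepilov}, which would give $7=\sigma_2(B)\geq\sigma_5(A)=8$.
\end{example}

\begin{example}
We run the proof of Proposition~\ref{prop:main} on the same lists with $h=1$. The intervals are $I_1=[6,8)$, $I_2=[7,12)$ and $I_3=[23,\infty)$. The first two overlap, so $U=[6,12)\cup[23,\infty)$ and
\[
f'(x)=(x-6)(x-12)(x-23).
\]
All six terms of \eqref{eq:paired} are positive for this quartic $f$, so the fourth moments must differ. Indeed, the terms add up to $(599476-567076)/4=8100$.
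\end{example}

\begin{example}
For $n=49$ and $k=7$, the variable of Proposition~\ref{prop:beta} has moments $\mathbb{E}(z^j)=\prod_{a=1}^j(49-a)/(7-a)$. For $j=1,\ldots,6$ these are
\[
8,\quad\tfrac{376}5,\quad\tfrac{4324}5,\quad12972,\quad285384,\quad12271512.
\]
In \cite[Example~1]{lepilov}, the same values are matched by numerically solving a polynomial system.
\end{example}

\section{Conclusion and future work}\label{sec:future}
Matching $2(k-h)$ moments determines the $k$ quantiles of a list to within $h$ indices. The proof needs only a union of intervals and a polynomial that increases on it, and the number of moments is optimal.

Two questions remain for spectrum estimation. First, the sampling scheme controls $k$ moments, and for general spectra these guarantee only the shift $\lceil k/2\rceil$. The experiments in \cite{lepilov} show much closer agreement. Our extremal lists have a tight cluster among the $t_l$, so a spacing condition might explain the difference.

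Second, Corollary~\ref{cor:matrix} assumes that the traces of two fixed matrices agree exactly, whereas Proposition~\ref{prop:traces} gives approximate agreement in expectation. A guarantee for the averaged eigenvalues of the sampled matrices would require a further stability argument, which we have not given.

\end{document}
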